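# A Short Proof of the Data-Driven Safety Theorem for Infinite Networks with Unknown Interconnection Topologies

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zaker, Nejati and Lavaei (2025) showed that local certificates, fitted to finitely many samples of each subsystem, can be added with summable weights into a barrier certificate for a countably infinite discrete-time network. Their theorem assumes valid Lipschitz constants, uniform bounds on the local certificates and their parameters, initial and unsafe sets of product form, and four compositional inequalities. This paper gives a short, self-contained proof of the full theorem, consisting of one Lipschitz estimate, one summation, and a one-line induction. The samples and the supply rate are eliminated before any infinite series is formed. As a by-product, we show under the same hypotheses that some set of at most two subsystems is never simultaneously unsafe, whatever admissible inputs these subsystems receive.

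## 1 Introduction

Networks with no prescribed bound on their number of agents are often modeled as interconnections of countably many subsystems. Their safety can be established by a barrier certificate (BC), a function with a sublevel set that retains the trajectories and excludes the unsafe states (Prajna & Jadbabaie 2004). When neither the dynamics nor the topology is available, such a function has to be built from data.

Zaker et al. (2025, Theorem 5.2) provide such a construction. They solve a scenario convex program for each subsystem and show that, under uniform bounds and four compositional conditions, a weighted sum of the resulting functions is a BC for product-form initial and unsafe sets.

Their proof is elementary but long. After a local argument for nonnegativity, it treats the three barrier inequalities separately at the network level. Each time, it selects a nearest sample in every subsystem, inserts and removes an auxiliary infinite series of sampled values, and carries a chain of distance estimates under the summation sign. Safety is then obtained from a separately quoted proposition. We know of no other proof of this theorem.

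**Key contribution.** We prove the theorem, with all of its conclusions and no added hypothesis, without these three network-level arguments. The sum of the last two scenario constraints does not contain the supply rate. Once this sum is taken, all four remaining constraints say the same kind of thing: a Lipschitz function on a set belonging to one subsystem is bounded at the samples. A single estimate therefore converts them into four inequalities free of data, whose weighted sums are the barrier inequalities. The same local inequalities show that a lower bound suggested by Zaker et al. (2025, Remark 5.3), to make one of their series meaningful, holds automatically.

The ingredients are standard and are credited below; the simplification lies in how few steps are needed to combine them. Separately from the proof, we deduce that under the hypotheses of the theorem at most two subsystems account for the safety of the network (Proposition 5.4).

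**Previous studies on infinite networks.** Small-gain methods have been used for the stability of infinite networks (Dashkovskiy & Pavlichkov 2020) and for their data-driven stabilization (Zaker et al. 2026). Aminzadeh et al. (2024) verify the safety of infinite networks from data when the topology is known. For finite networks, forming a weighted sum of local inequalities is the classical method of dissipativity theory (Arcak et al. 2016), and our second step follows it.

**Previous data-driven studies.** Nejati et al. (2023) construct BCs from scenario programs with a probabilistic confidence. The deterministic Lipschitz margin in our first step appears, for example, in Anand & Zamani (2023), and it also drives the proof of Zaker et al. (2025). Samari et al. (2026) bound an interconnection term by an extra decision variable, as in (4.2e) below, in the construction of symbolic models. Alavi et al. (2026) extend sampled inequalities locally and then add them, for finite networks of monotone subsystems with a known interconnection matrix. The induction in our third step is that of Akbarzadeh et al. (2024, Theorem 1). None of these results is invoked in our proofs.

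## 2 Problem Description

### 2.1 Notation

We write $\mathbb N=\{0,1,\dots\}$ and $\mathbb N^+=\{1,2,\dots\}$. The Euclidean norm is $\|\cdot\|$, and $[d;x]$ is the column vector obtained by stacking $d$ and $x$. Unless indicated otherwise, sums, products and suprema over $i$ range over $\mathbb N^+$.

### 2.2 Infinite Networks

Sections 2–4 recall the setting of Zaker et al. (2025).

**Definition 2.1.** A *subsystem* $\Psi_i=(X_i,D_i,f_i)$ consists of a compact state set $X_i\subseteq\mathbb R^{n_i}$, a compact internal input set $D_i\subseteq\mathbb R^{p_i}$, and an unknown map $f_i:X_i\times D_i\to X_i$. It evolves by $x_i(k+1)=f_i(x_i(k),d_i(k))$.

**Definition 2.2.** An *infinite network* $\Psi=(X,f)$ couples the subsystems $\Psi_i$, $i\in\mathbb N^+$, through

$$
d_i=\mathcal M_i\big((x_j)_{j\in\mathbf M_i}\big)\in D_i, \tag{2.1}
$$

where the maps $\mathcal M_i$ and the finite sets $\mathbf M_i\subset\mathbb N^+\setminus\{i\}$ are unknown. Its state set and transition map are

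$$
X=\Big\{x\in\prod_i X_i:\ \sup_i\|x_i\|_\infty<\infty\Big\},\qquad f(x)=\big(f_i(x_i,d_i)\big)_{i\in\mathbb N^+}.
$$

It is assumed that $f(X)\subseteq X$, and trajectories obey $x(k+1)=f(x(k))$.

**Definition 2.3.** Given local initial and unsafe sets $X_{0_i},X_{a_i}\subseteq X_i$, let

$$
X_0=X\cap\prod_i X_{0_i},\qquad X_a=X\cap\prod_i X_{a_i}.
$$

The network is *safe* if $x(0)\in X_0$ implies $x(k)\notin X_a$ for all $k\in\mathbb N$.

Thus a network state is unsafe when all of its components are unsafe at once.

## 3 Storage and Barrier Certificates

A candidate *storage certificate* for $\Psi_i$ is a function $\mathbb B_i:X_i\to\mathbb R$, accompanied by constants $\sigma_i,\phi_i,c_i>0$, a rate $\lambda_i\in(0,1)$, and a symmetric matrix $\mathcal S_i$. Its one-step increment and its supply rate are

$$
\Gamma_i(x_i,d_i)=\mathbb B_i(f_i(x_i,d_i))-\lambda_i\mathbb B_i(x_i),\qquad s_i(x_i,d_i)=[d_i;x_i]^\top\mathcal S_i\,[d_i;x_i].
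$$

The inequalities required of these objects will be imposed only at the samples. The certificate sought for the network is the following.

**Definition 3.1.** A function $\mathbb B:X\to[0,\infty)$ is a *barrier certificate* for $\Psi$, with constants $\sigma,\phi,c\in(0,\infty)$ and $\lambda\in(0,1)$, if $\sigma<\phi$, $c\le(1-\lambda)\phi$, and

$$
\mathbb B\le\sigma\ \text{ on }X_0,\qquad \mathbb B\ge\phi\ \text{ on }X_a, \tag{3.1a}
$$

$$
\mathbb B(f(x))\le\lambda\mathbb B(x)+c\quad\text{for all }x\in X. \tag{3.1b}
$$

## 4 Data-Driven Construction of Storage Certificates

For each $i$, the data are finitely many points $(x_i^z,d_i^z)\in X_i\times D_i$, $z\in\{1,\dots,\mathcal N_i\}$, together with their successors $f_i(x_i^z,d_i^z)$. Their covering radius is

$$
\theta_i=\sup_{(x_i,d_i)\in X_i\times D_i}\ \min_z\|(x_i,d_i)-(x_i^z,d_i^z)\|. \tag{4.1}
$$

The radii $\theta_i^0$ and $\theta_i^a$ are defined likewise for $X_{0_i}\times D_i$ and $X_{a_i}\times D_i$, using the samples that lie in these sets. Put $\bar\theta_i=\max\{\theta_i,\theta_i^0,\theta_i^a\}$. Dropping the input coordinate does not increase distances, so every point of $X_i$, $X_{0_i}$ or $X_{a_i}$ lies within $\bar\theta_i$ of a sampled state in the same set.

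Fix $\lambda_i$, and let $\mathbb B_i$ be a linear combination of prescribed basis functions. The *scenario convex program* (SCP) minimizes $\eta_i+\beta_i$ over the coefficients of $\mathbb B_i$, the parameters $\sigma_i,\phi_i,c_i,\mathcal S_i$, and $\eta_i,\beta_i\in\mathbb R$. Its constraints are, for every $z$,

$$
-\mathbb B_i(x_i^z)\le\eta_i, \tag{4.2a}
$$

$$
\mathbb B_i(x_i^z)-\sigma_i\le\eta_i\quad\text{if }x_i^z\in X_{0_i}, \tag{4.2b}
$$

$$
\phi_i-\mathbb B_i(x_i^z)\le\eta_i\quad\text{if }x_i^z\in X_{a_i}, \tag{4.2c}
$$

$$
\Gamma_i(x_i^z,d_i^z)-s_i(x_i^z,d_i^z)-c_i\le\eta_i, \tag{4.2d}
$$

$$
s_i(x_i^z,d_i^z)\le\beta_i. \tag{4.2e}
$$

From now on, one feasible point is fixed for each $i$. This includes the optimal points used by Zaker et al. (2025), who write $\mathbb B_i(\vartheta_i^*,\cdot),\sigma_i^*,\phi_i^*,c_i^*,\eta^*_{\mathcal N_i},\beta^*_{\mathcal N_i}$ for our $\mathbb B_i,\sigma_i,\phi_i,c_i,\eta_i,\beta_i$.

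**Running example.** For a network of identical rooms with $X_i=[10,13]$, $X_{0_i}=[10,11]$ and $X_{a_i}=[12,13]$, Zaker et al. (2025) report $\mathbb B_i(x_i)=0.0153x_i^4-0.7x_i^2-0.7$, with $\lambda_i=0.1$, $\theta_i=\bar\theta_i=0.0071$, and

$$
\sigma_i=150,\quad\phi_i=200,\quad c_i=116.2013,\quad\eta_i=-11.3927,\quad\beta_i=-9.9526.
$$

We return to these values in Section 6.1. $\square$

## 5 Safety Certificate across Infinite Networks

Let $\mathcal L_i^1$ be a Lipschitz constant of $\mathbb B_i$ on $X_i$, and let $\mathcal L_i^2$ be one of $\Gamma_i$ on $X_i\times D_i$. Zaker et al. (2025) assume that $f_i$ is Lipschitz and $\mathbb B_i$ is continuously differentiable in order to have such constants; we need only the constants. As in their theorem, these must be valid Lipschitz bounds. We abbreviate

$$
\varepsilon_i=\eta_i+\beta_i+\mathcal L_i^2\theta_i .
$$

**Assumption 5.1.** There are weights $\mu_i>0$ with $\sum_i\mu_i<\infty$, and positive constants $\bar{\mathbb B},\bar\sigma,\bar\phi,\bar c$, such that, for every $i$, one has $\mathbb B_i\le\bar{\mathbb B}$ on $X_i$, $\sigma_i\le\bar\sigma$, $\phi_i\le\bar\phi$ and $c_i\le\bar c$.

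**Theorem 5.2** (Zaker et al. 2025). *Consider an infinite network $\Psi$ with the initial and unsafe sets of Definition 2.3, and a feasible point of (4.2) for each subsystem. Under Assumption 5.1, set*

$$
\sigma=\sum_i\mu_i\sigma_i,\qquad\phi=\sum_i\mu_i\phi_i,\qquad c=\sum_i\mu_ic_i,\qquad\lambda=\sup_i\lambda_i,
$$

*and suppose that*

$$
\sigma<\phi, \tag{5.1a}
$$

$$
c\le(1-\lambda)\phi, \tag{5.1b}
$$

$$
\mu_i\big(\eta_i+\mathcal L_i^1\bar\theta_i\big)\le0\quad\text{for all }i, \tag{5.1c}
$$

$$
\sum_i\mu_i\varepsilon_i\le0. \tag{5.1d}
$$

*Then $\sigma,\phi,c$ are finite, $\lambda<1$, and*

$$
\mathbb B(x)=\sum_i\mu_i\mathbb B_i(x_i)
$$

*is finite on $X$ and is a BC for $\Psi$ with these constants. Moreover, $\Psi$ is safe.*

**Proof.** *Step 1: one subsystem.* If $g$ is $L$-Lipschitz and $y$ lies within $\theta$ of a sample at which $g\le m$, then $g(y)\le m+L\theta$.

Apply this to the left-hand sides of (4.2a)–(4.2c), for which $m+L\theta=\eta_i+\mathcal L_i^1\bar\theta_i\le0$ by (5.1c). Apply it also to $\Gamma_i-c_i$, the sum of the left-hand sides of (4.2d) and (4.2e), for which $m+L\theta=\varepsilon_i$. This gives

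$$
\mathbb B_i\ge0\ \text{ on }X_i,\qquad\mathbb B_i\le\sigma_i\ \text{ on }X_{0_i},\qquad\mathbb B_i\ge\phi_i\ \text{ on }X_{a_i}, \tag{5.2a}
$$

and, because $\lambda_i\mathbb B_i\le\lambda\mathbb B_i$,

$$
\mathbb B_i(f_i(x_i,d_i))\le\lambda\mathbb B_i(x_i)+c_i+\varepsilon_i\quad\text{on }X_i\times D_i. \tag{5.2b}
$$

*Step 2: summation.* The series defining $\mathbb B,\sigma,\phi,c$ have nonnegative terms bounded by a constant times $\mu_i$, so they converge, with $\mathbb B\ge0$ and $\sigma,\phi,c>0$. Take $d_i$ from (2.1), multiply (5.2) by $\mu_i$, and sum over $i$. Then (5.2a) gives (3.1a), while (5.2b) and (5.1d) give (3.1b). Also $\lambda\ge\lambda_1>0$, and $0<c\le(1-\lambda)\phi$ forces $\lambda<1$. Together with (5.1a) and (5.1b), this shows that $\mathbb B$ is a BC.

*Step 3: safety.* If $\mathbb B(x)<\phi$, then $\mathbb B(f(x))<\lambda\phi+c\le\phi$. A trajectory from $X_0$ starts with $\mathbb B\le\sigma<\phi$, so it satisfies $\mathbb B<\phi$ at all times. It therefore avoids $X_a$, where $\mathbb B\ge\phi$. $\blacksquare$

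**Remark 5.3.** No side condition is needed to interpret (5.1d). Step 1 does not use (5.1d), and since $0\le\mathbb B_i\le\bar{\mathbb B}$ and $\lambda\le1$, inequality (5.2b) gives $\varepsilon_i\ge-\bar{\mathbb B}-\bar c$. Hence $\sum_i\mu_i\varepsilon_i$ has a summable negative part and a well-defined value in $(-\infty,\infty]$. Under (5.1d) it converges absolutely.

The proof also shows which features of the setting are immaterial. The supply rate cancels at the samples, so it may be an arbitrary real function. The topology enters only through the fact that $d_i\in D_i$.

This last observation leads to a sharper safety statement, which is not needed for Theorem 5.2. The selection of two indices below is a version of Carathéodory's theorem for planar cones, which we verify directly.

**Proposition 5.4.** *Under the hypotheses of Theorem 5.2, there is a set $J$ of one or two indices with the following property. If each $\Psi_j$, $j\in J$, starts in $X_{0_j}$ and receives arbitrary inputs in $D_j$, then there is no time $k$ at which $x_j(k)\in X_{a_j}$ for all $j\in J$. If $\sigma_i,\phi_i,c_i,\varepsilon_i$ do not depend on $i$, every singleton has this property.*

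**Proof.** Put $a_i=\phi_i-\sigma_i$ and $b_i=(1-\lambda)\phi_i-c_i-\varepsilon_i$. A finite set $J$ has the stated property whenever there are weights $w_j\ge0$ with

$$
\sum_{j\in J}w_ja_j>0,\qquad\sum_{j\in J}w_jb_j\ge0. \tag{5.3}
$$

Indeed, let $V(k)=\sum_{j\in J}w_j\big(\mathbb B_j(x_j(k))-\phi_j\big)$. By (5.2) and (5.3), $V(0)<0$ and $V(k+1)\le\lambda V(k)$, so $V$ stays negative. If all the subsystems in $J$ were unsafe at time $k$, then (5.2a) would give $V(k)\ge0$.

By (5.1) and Remark 5.3, $\sum_i\mu_ia_i>0$ and $\sum_i\mu_ib_i\ge0$, and both series converge absolutely. If some $i$ has $a_i>0$ and $b_i\ge0$, take $J=\{i\}$ and $w_i=1$. This applies to every $i$ when the constants do not depend on $i$.

Otherwise, $a_i\le0$ on $P=\{i:b_i\ge0\}$. The set $Q=\{j:b_j<0\}$ is then nonempty, since some $a_j$ is positive. Define

$$
A_P=\sum_{i\in P}\mu_ia_i,\quad A_Q=\sum_{j\in Q}\mu_ja_j,\quad p=\sum_{i\in P}\mu_ib_i,\quad q=\sum_{j\in Q}\mu_j|b_j|.
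$$

We have $A_P\le0$ and $p\ge q>0$, so

$$
\sum_{i\in P,\ j\in Q}\mu_i\mu_j\big(|b_j|a_i+b_ia_j\big)=qA_P+pA_Q\ge p(A_P+A_Q)>0.
$$

Some pair $(i,j)\in P\times Q$ therefore has $|b_j|a_i+b_ia_j>0$. The weights $w_i=|b_j|$ and $w_j=b_i$ also satisfy $w_ib_i+w_jb_j=0$, so (5.3) holds for $J=\{i,j\}$. $\blacksquare$

## 6 Case Studies

### 6.1 Building Temperature Network

For the running example, Zaker et al. (2025) estimate $\mathcal L_i^1=116.2564$ and $\mathcal L_i^2=55.5127$. Taking their reported solution and constants as valid, we have $\eta_i+\mathcal L_i^1\bar\theta_i<-10.5$ and $\varepsilon_i<-20.9$. Step 1 then gives

$$
\mathbb B_i(f_i(x_i,d_i))\le0.1\,\mathbb B_i(x_i)+96\quad\text{on }X_i\times D_i.
$$

A room starting in $X_{0_i}$ thus keeps $\mathbb B_i\le150$, whereas $\mathbb B_i\ge200$ on $X_{a_i}$. Every room is individually safe, in agreement with the last assertion of Proposition 5.4.

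### 6.2 A Network with Two Subsystem Classes

This example shows that two indices may be necessary in Proposition 5.4. Let $X_i=[1,21]$, $D_i=\{0\}$, $\mathbb B_i(x_i)=x_i$, $\lambda_i=1/2$ and $\mathcal S_i=0$, and sample all integer states. The remaining data are as follows.

| $i$ | $f_i(x_i,0)$ | $X_{0_i}$ | $X_{a_i}$ | $\sigma_i$ | $\phi_i$ | $c_i$ |
|---|---|---|---|---|---|---|
| odd | $x_i/2+1$ | $[17,18]$ | $[9,10]$ | $19$ | $8$ | $2$ |
| even | $x_i/2+10$ | $[1,2]$ | $[19,21]$ | $3$ | $18$ | $11$ |

Constraints (4.2) hold with $\eta_i=-1$ and $\beta_i=0$. Since $\bar\theta_i=1/2$, $\mathcal L_i^1=1$ and $\mathcal L_i^2=0$, we have $\eta_i+\mathcal L_i^1\bar\theta_i=-1/2$ and $\varepsilon_i=-1$. The weights $\mu_{2m-1}=\mu_{2m}=2^{-m}$ give $\sigma=22$, $\phi=26$ and $c=13=(1-\lambda)\phi$. All hypotheses of Theorem 5.2 hold, so the network is safe.

Nevertheless, every odd subsystem is unsafe at time $1$, when $x_i(1)\in[9.5,10]$. Every even subsystem is unsafe for all $k\ge5$, since $x_i(k)=20-2^{-k}(20-x_i(0))$. No singleton therefore has the property in Proposition 5.4. The example also shows that the product form of $X_a$ matters: the theorem would fail if one unsafe component were enough to make the network unsafe.

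## 7 Conclusion

The safety theorem of Zaker et al. (2025) follows from four inequalities for each subsystem, all obtained from one Lipschitz estimate once the supply rate has been cancelled at the samples. Their weighted sums give the barrier certificate, and a one-line induction gives safety. Under the same hypotheses, these inequalities show that at most two subsystems already keep the network out of its product-form unsafe set.
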